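# Probability-one homotopy paths for a class of mixed complementarity problems in function space

Claude

*Autonomous unpublished manuscript*

**Abstract** A theorem of Ferris, Munson and Ralph describes, for almost every starting point, the homotopy path of a normal map over a polyhedron in $\mathbb R^n$. We extend it to $\mathbb R^n\times L^2$ over an atomless measure, with arbitrary pointwise closed convex constraints on the second factor. The function must differ from the identity by a $C^k$ smoothing operator, $k\ge2$; in finite dimensions every $C^k$ function qualifies. For almost every bounded starting point, the pointwise constraints create no corners: before the final value of the homotopy parameter, the path is $C^k$ except where its $\mathbb R^n$ component changes cell. For constant bounds in $L^2$, we deduce that arc length and corrector convergence along compact arcs are controlled uniformly over fine piecewise constant discretizations. In finite dimensions we also replace subanalyticity, as a condition for convergence of the path, by a weaker condition on Hausdorff measure. In function space, convergence can fail even for affine functions.

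## 1 Introduction

Large complementarity problems are often discretizations of a problem that has a complementarity condition at every point of a domain. We treat such problems directly. Let $(\Omega,\mu)$ be a separable atomless probability space, let $n,m\ge0$, and put

$$X=\mathbb R^n\times L^2(\Omega;\mathbb R^m),\qquad X_\infty=\mathbb R^n\times L^\infty(\Omega;\mathbb R^m).$$

Points of $X$ are written $x=(\bar x,\tilde x)$. The feasible set is

$$C=P\times\{\tilde z:\tilde z(s)\in C(s)\text{ almost everywhere}\},$$

where $P\subset\mathbb R^n$ is a nonempty convex polyhedron and each $C(s)\subset\mathbb R^m$ is nonempty, closed and convex. Writing $\pi$ for projection, we assume that $s\mapsto\pi_{C(s)}(y)$ belongs to $L^2$ for each $y$. Given $f:X\to X$, we seek $z\in C$ with

$$\langle f(z),z'-z\rangle\ge0\quad\text{for all }z'\in C.$$

In the *box case*, $C(s)=[l(s),u(s)]$ with $-\infty\le l_i<u_i\le\infty$, and the conditions on $\tilde z$ form a mixed complementarity problem (MCP). The box case includes the finite-dimensional polyhedral problem, $m=0$.

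For example, on a smooth bounded domain of dimension at most three, consider

$$\min\ \tfrac12\|y-y_d\|^2+\tfrac12\|z\|^2\quad\text{subject to}\quad-\Delta y+y^3=z,\quad y|_{\partial\Omega}=0,\quad l\le z\le u,$$

with $y_d\in L^2$. Its stationarity conditions form an MCP with $n=0$, $m=1$ and $f(z)=z+w$, where $-\Delta w+3y^2w=y-y_d$ and $w|_{\partial\Omega}=0$. This function need not be monotone.

The solutions of the general problem are the projections onto $C$ of the zeroes of the normal map

$$f_C(x)=f(\pi_C(x))+x-\pi_C(x).$$

The projection $\pi_P$ is affine on each cell of the normal manifold $\mathcal N_P$, a finite subdivision of $\mathbb R^n$ into full-dimensional polyhedra [16]. The $L^2$ factor has no such structure in general.

Probability-one homotopies originate in [5]. They were extended to piecewise smooth maps in [1] and to normal maps in [17]. Our starting point is Theorem 1 of Ferris, Munson and Ralph [8], on existence, nondegeneracy, boundedness, length and convergence of the path when $m=0$. Other finite-dimensional methods smooth the problem before following a path [3, 19]. For smooth maps under random perturbation, [2] bounds the length of the path by $2^{O(n)}$. In function space there are local mesh-independence results for semismooth Newton methods [12], and methods built from a sequence of local homotopies [15]. We know of no probability-one theorem for the unsmoothed normal map in $L^2$. The Sard–Smale theorem [18] does not apply to this map, which lacks the required derivatives.

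We show that, when $I-f$ is a smoothing operator, a random starting point supplies the missing derivatives in the directions that matter. The mechanism is regularization by noise, known for differential equations from [4, 9, 11]. In particular, [9] proves smoothness of averages $y\mapsto\int g(s,y+w(s))\,ds$, $y\in\mathbb R^m$, for almost every continuous $w$. We need a version with an infinite-dimensional family of shifts and a variable noise amplitude, and prove it in the Appendix.

Section 2 states the assumptions and the main theorem, and Section 3 proves it. Section 4 derives consequences for discretized problems. Section 5 gives examples that mark the limits of the results.

## 2 Background

### 2.1 Problems and starting points

The following assumption is in force throughout.

**Assumption A** *We have $f(z)=z-G(Az)$, where $A$ is a compact linear map from $X$ to a Banach space $F$, and $G:F\to E$ is $C^k$ with $2\le k\le\infty$. Here $E$ is a separable Banach space, embedded continuously in $X_\infty$ and compactly in $X$, that contains $\mathbb R^n\times\{\text{constant functions}\}$.*

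If $m=0$, this says only that $f$ is $C^k$: take $A=I$ and $G=I-f$. In the control example, take $A=(-\Delta)^{-1}$, $F=C(\overline\Omega)$ and $E=H^2(\Omega)$. The state solves $y+A(y^3)=Az$, so by monotonicity and the implicit function theorem $y$ and $w$ are smooth functions of $Az$.

Since $X_\infty$ need not carry a Lebesgue measure, we specify a random perturbation. It depends on $A$ and $E$, but not on $G$ or $C$. Define the compact operator $\tilde A\tilde z=(A(0,\tilde z),\int\tilde z\,d\mu)$ and, for $j\ge1$,

$$U_j=\{(v,\epsilon)\in E\times\mathbb R:\|v\|_E\le j,\ 1/j\le\epsilon\le j\},$$

$$\mathcal K_j=\{(\tilde A^*\ell,\tilde v,\epsilon):\|\ell\|\le1,\ (v,\epsilon)\in U_j\}.$$

The set $\mathcal K_j$ is totally bounded in $L^2\times L^2\times\mathbb R$. Let $\delta_j=2^{-j^2}$ and choose a finite $\delta_j$-net $\mathcal K_j'\subset\mathcal K_j$. As $\mu$ is atomless, there is a finite partition $\mathcal P_j$ of $\Omega$ with

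$$\mu(Q)\le2^{-j}\delta_j^2/|\mathcal K_j'|\quad\text{for all }Q\in\mathcal P_j.\tag{2.1}$$

Fix any $\beta>0$. Let the random vectors $\gamma_{j,Q}\in\mathbb R^m$ have a common $C^\infty$ density supported in the ball of radius $\beta$. Let the $\tau_i$ be uniform on $[-\beta,\beta]$, and take all these variables independent. Choose linearly independent unit vectors $e_i$ with dense span in $E$, and set

$$\xi=\sum_j2^{-j/2}\sum_{Q\in\mathcal P_j}\gamma_{j,Q}1_Q,\qquad e=\sum_i2^{-i}\tau_ie_i.\tag{2.2}$$

A statement holds *for almost all $a\in X_\infty$* if, for every $a_0\in X_\infty$, it holds with probability one for $a=a_0+(0,\xi)+e$. This is the translation-invariant notion underlying prevalence [13]. The perturbation has norm $O(\beta)$ in $X_\infty$. For $m=0$ we recover the usual Lebesgue meaning.

### 2.2 Homotopy mappings and paths

We use the homotopy of [8] without modification:

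$$H(x,t)=(1-t)(x-a)+tf_C(x)=x-(1-t)a-tG(A\pi_C(x)).\tag{2.3}$$

Let $\mathcal Z^a$ be its zero set in $X\times[0,1)$. For a cell $\sigma$ of $\mathcal N_P$, define $\pi_\sigma$ and $H_\sigma$ from $\pi_C$ and $H$ by replacing $\pi_P$ with the affine map that represents it on $\sigma$.

A map is *strictly differentiable* at a point, with derivative $J$, if subtracting $J$ leaves a map whose Lipschitz constant tends to zero on shrinking neighborhoods of the point. We write $\mathcal H^d$ for Hausdorff measure. For continuous $g:\mathbb R^n\to\mathbb R^n$, put

$$\Gamma(g)=\{(x,y):x_j\to x\text{ and }\lambda_jg(x_j)\to y\text{ for some }x_j\in\mathbb R^n,\ \lambda_j\to\infty\}.$$

The five parts below correspond to those of [8, Theorem 1]. For $m=0$, parts 1–4 are essentially the results of [1, 8, 17]. The case $m>0$, and criterion (b) in part 5, appear to be new.

**Theorem 1** *Under Assumption A, the following hold for almost all $a\in X_\infty$.*

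1. *$\mathcal Z^a$ is a one-dimensional manifold whose only boundary point is $(a,0)$. It is a regular $C^k$ curve wherever $\bar x$ is interior to a cell of $\mathcal N_P$. Its remaining points form a discrete set, and regular $C^k$ arcs end at them. In particular, there are no corners if $n=0$. The component of $(a,0)$ is a simple path $p(\theta)=(x(\theta),t(\theta))$, parametrized by arc length $\theta\in[0,L)$, $L\le\infty$. For each $T<1$, it eventually leaves every bounded subset of $X\times[0,T]$.*

2. *At every $(x,t)\in\mathcal Z^a$, the vector $\bar x$ is interior to a cell or relatively interior to a facet shared by exactly two cells. In the box case, moreover,*
$$\mu\{s:\tilde x_i(s)=l_i(s)\text{ or }\tilde x_i(s)=u_i(s)\}=0\quad(i=1,\dots,m),$$
*and $H_\sigma$ is strictly differentiable at $(x,t)$, with surjective derivative, for each cell $\sigma$ containing $\bar x$.*

3. *Suppose $z^0\in C$ and $\rho$ satisfy $\|a+z^0\|+\|a-z^0\|<2\rho$, and $\langle f(z),z-z^0\rangle\ge0$ for all $z\in C$ with $\|z\|=\rho$. Then $p$ is bounded and has a limit point as $\theta\to L$. This applies whenever $C$ is bounded.*

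4. *Suppose $(\hat x,1)$ is a limit point of $p$ and, for some $c>0$,*
$$\|f_C(x)-f_C(x')\|\ge c\|x-x'\|\quad\text{for all }x,x'\text{ near }\hat x.\tag{2.4}$$
*Then $L<\infty$, $p(\theta)\to(\hat x,1)$, and $\|x(\theta)-\hat x\|=O(1-t(\theta))$. In the box case, (2.4) holds if the directional derivative $f_C'(\hat x;\cdot)$ is injective.*

5. *Every limit point of $p$ as $\theta\to L$ has the form $(\hat x,1)$ with $f_C(\hat x)=0$. If a limit point exists, then $p$ converges to it provided that either*

   *(a) $\mathcal H^1(f_C^{-1}(0))=0$, or*

   *(b) $m=0$ and $\mathcal H^{n+1}(\Gamma(f_C))=0$.*

   *Condition (b) holds when $m=0$ and $f$ is subanalytic. More generally, it holds when $m=0$ and, near each of its zeroes, $f_C(x)=M(x)g(\chi(x))$ with $g$ continuous and subanalytic, $\chi$ a bi-Lipschitz change of coordinates, and $M$ a Lipschitz family of invertible matrices.*

For $m=0$, our formulation differs from [8] in three further respects. We parametrize by arc length rather than by $t$, and we relate $a$ to $\rho$ in part 3. Section 5.1 shows why both changes are needed. We also assume $k\ge2$ throughout, in order to use Sard's theorem. The proof of criterion (b) uses only continuity and applies to any continuous curve of zeroes along which $t\to1^-$. It therefore covers the $C^1$ subanalytic case of [8] as well.

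## 3 The homotopy path

We now prove Theorem 1, using Lemmas 3 and 4 of the Appendix. By (2.3) and compactness of $A$, every bounded set of zeroes of $H$ is relatively compact.

### 3.1 Smoothness and nondegeneracy

#### Reduction to a smooth equation

Fix $a_0$ and put $b=a_0+(0,\xi)$, so that $a=b+e$. For $v\in E$ and $t<1$ define

$$\Lambda(v,t)=((1-t)b+v,\ t),\qquad\Phi(v,t)=\frac{v-tG(A\pi_C((1-t)b+v))}{1-t},$$

and define $\Phi_\sigma$ likewise, with $\pi_\sigma$ in place of $\pi_C$. Then

$$H\circ\Lambda=(1-t)(\Phi-e),\qquad H_\sigma\circ\Lambda=(1-t)(\Phi_\sigma-e).\tag{3.1}$$

Every zero $(x,t)$ of $H$ with $t<1$ equals $\Lambda(v,t)$ for $v=(1-t)e+tG(A\pi_C(x))$. This $v$ belongs to $E$ and depends continuously, in $E$, on $(x,t)$. Hence the continuous affine injection $\Lambda$ maps $\Phi^{-1}(e)$ homeomorphically onto the zero set of $H$ in $\{t<1\}$.

Apply Lemma 3 to $g(s,y)=\pi_{C(s)}(y)$, with $\epsilon=1-t$. For almost every $\xi$, each $\Phi_\sigma$ is then a $C^k$ map from $E\times(-\infty,1)$ to $E$.

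Its derivative in $v$ is $(I-tK)/(1-t)$, where $\|Kh\|_E\le c\|h\|_X$ because $\pi_\sigma$ is Lipschitz on $X$. Thus $K$ is compact on $E$, and $\Phi_\sigma$ is Fredholm of index one.

#### Regular values

Let $S$ be a face of $\sigma$ of codimension $d\ge0$. The set

$$W_S=\{(v,t):t<1,\ (1-t)\bar a_0+\bar v\in\operatorname{aff}S\}$$

is open in a closed affine subspace of codimension $d$. The restriction of $\Phi_\sigma$ to $W_S$ therefore has index $1-d$. For almost every $\xi$, Lemma 4 shows that $e$ is almost surely a regular value of all these finitely many restrictions.

To apply Fubini's theorem we check joint measurability. The sequences $\gamma$ and $\tau$ range over compact metrizable product spaces, on which $\xi$ and $e$ are continuous. Restrict $\gamma$ to a Borel set of probability one on which the maps $\Phi_\sigma$ are $C^k$. These maps are jointly continuous in $(\gamma,v,t)$, so their directional derivatives are Borel. A Fredholm operator is onto exactly when its range is dense, which can be tested on countable dense sets. Thus the set of $(\gamma,\tau,v,t)$ giving a critical point with value $e$ is Borel. Its projection to $(\gamma,\tau)$ is analytic, hence universally measurable, and so has probability zero.

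#### The zero set

An operator of negative index is not onto, so no zero has $\bar x$ in a face of codimension two or more. This is the first assertion of part 2. Where $\bar x$ is interior to a cell, the implicit function theorem gives a regular $C^k$ curve.

Otherwise $\bar x$ is relatively interior to a facet $S$ separating two cells. For either cell $\sigma$, the derivative of $\Phi_\sigma|_{W_S}$ is onto and has index zero, so it is injective. The curve $\Phi_\sigma^{-1}(e)$ therefore crosses $W_S$ transversally, and locally exactly one half of it lies over $\sigma$. The two halves obtained in this way make up $\Phi^{-1}(e)$ near the point.

The only zero with $t=0$ is $(a,0)$. By the contraction principle applied to (2.3), the nearby zeroes form a continuous graph over $t$. Hence $\mathcal Z^a$ is a one-dimensional manifold with exactly one boundary point.

The component of that point is homeomorphic to a half-open interval and is closed in $X\times[0,1)$. It must eventually leave each compact subset of $X\times[0,1)$. Since bounded sets of zeroes are relatively compact, part 1 follows. Every limit point of $p$ thus has $t=1$, and continuity of $H$ gives the first assertion of part 5.

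#### The box case

Apply Lemma 3 also to $g_i(s,y)=\operatorname{dist}(y_i,[l_i(s),u_i(s)])$. Recall that $E$ contains the constants and that $\tilde A$ includes the integral. Almost surely, therefore, the function

$$r\mapsto\int\operatorname{dist}(\tilde x_i(s)+r,[l_i(s),u_i(s)])\,d\mu$$

is smooth simultaneously for all $(x,t)\in\mathcal Z^a$. By dominated convergence, its one-sided derivatives at $r=0$ differ by the measure of the *contact set* $\{\tilde x_i\in\{l_i,u_i\}\}$. That measure is therefore zero.

For any $\tilde x\in L^2$, let $D_i$ be the indicator of $\{l_i<\tilde x_i<u_i\}$. For $y,y'\in L^2$ we can write, componentwise,

$$\pi_{[l,u]}(y)-\pi_{[l,u]}(y')=\Theta(y-y'),\qquad0\le\Theta_i\le1,\tag{3.2}$$

taking $\Theta_i=D_i$ where $y_i=y_i'$. As $y,y'\to\tilde x$, we have $\Theta_i\to D_i$ in measure off the contact set.

At a point of $\mathcal Z^a$ the contact sets are null, so $\Theta\to D$ strongly as multiplication operators. Since $\tilde A^*$ is compact,

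$$\|\tilde A(\Theta-D)\|=\|(\Theta-D)\tilde A^*\|\to0.$$

Thus $A\pi_\sigma$, and hence $H_\sigma$, is strictly differentiable there. By (3.1), the range of the derivative $J$ of $H_\sigma$ contains $E$. By (2.3), $J(h,0)-h\in E$ for every $h\in X$. So $J$ is onto, and part 2 is proved.

### 3.2 Boundedness

For $(x,t)\in\mathcal Z^a$ and $z=\pi_C(x)$ we have

$$(1-t)(z-a)+tf(z)+(x-z)=0,\qquad\langle x-z,z-z^0\rangle\ge0.$$

If $t=0$ or $\|z\|=\rho$, it follows that $\langle z-a,z-z^0\rangle\le0$. Equivalently, $\|2z-a-z^0\|\le\|a-z^0\|$, which forces $\|z\|<\rho$. So $\pi_C(x(\theta))$ starts inside the sphere of radius $\rho$ and never meets it. By (2.3) the path is bounded, hence relatively compact. This proves part 3.

### 3.3 The end of the path

#### Finite length

Assume (2.4). There are a closed ball $U$ about $\hat x$ and constants $t_0\in(0,1)$ and $c_1,c_2>0$ such that, on $U\times[t_0,1]$,

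$$\|H(x,t)-H(x',t')\|\ge c_1\big(\|x-x'\|-c_2|t-t'|\big).\tag{3.3}$$

The zeroes in this cylinder lie on a $c_2$-Lipschitz graph over $t$ through $(\hat x,1)$. After increasing $t_0$, none has $x\in\partial U$.

Take a maximal parameter interval on which $p$ lies in the interior of the cylinder. On it $t(\theta)$ is injective, hence strictly monotone, and it starts at $t_0$. If the interval ended before $L$, it would also end at $t_0$, which is impossible. So the rest of the path lies on the graph and has length at most $(1+c_2)(1-t_0)$. Convergence and the stated rate follow.

Now suppose that (2.4) fails in the box case. We show that $f_C'(\hat x;\cdot)$ is not injective. Put $K=\nabla G(A\pi_C(\hat x))A$ and $\pi'=\pi_C'(\hat x;\cdot)$, so that $f_C'(\hat x;q)=q-K\pi'(q)$. There are $x_j\ne x_j'$ tending to $\hat x$ for which

$$h_j=\frac{x_j-x_j'}{\|x_j-x_j'\|},\qquad w_j=\frac{\pi_C(x_j)-\pi_C(x_j')}{\|x_j-x_j'\|}$$

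satisfy $h_j-Kw_j\to0$. Along a subsequence, $w_j\to w$ weakly. As $K$ is compact, $h_j\to h=Kw$ strongly, and $\|h\|=1$. It suffices to find $q\in X$ with

$$\pi'(q+h)-\pi'(q)=w,\tag{3.4}$$

since then $f_C'(\hat x;q+h)=f_C'(\hat x;q)$.

On the factor $\mathbb R^n$, the projection agrees locally with its first-order expansion. Hence $(\bar h_j,\bar w_j)$ belongs to the set of pairs $(q'-q,\pi'(q')-\pi'(q))$. This set is a finite union of polyhedral cones and is closed, which gives $\bar q$.

On $L^2$, $\pi'$ acts pointwise. Pass to a weak* limit $\Theta$ of the multipliers in (3.2). Then $\tilde w=\Theta\tilde h$, with $0\le\Theta_i\le1$ and $\Theta_i=D_i$ off the contact set of $\hat x$. Off that set, take $\tilde q_i=0$. At a lower contact, $\pi'$ acts by $r\mapsto r_+$, and

$$\tilde q_i=\Theta_i|\tilde h_i|-(\tilde h_i)_+$$

satisfies $(\tilde q_i+\tilde h_i)_+-(\tilde q_i)_+=\Theta_i\tilde h_i$. At an upper contact, $\pi'$ acts by $r\mapsto r-r_+$, and we use the same formula with $1-\Theta_i$. This proves (3.4) and part 4.

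#### Convergence

Suppose $(\hat x,1)$ is a limit point to which $p$ does not converge. For every $r$ in some interval $(0,r_0)$, the path meets the sphere of radius $r$ about $(\hat x,1)$ at parameters tending to $L$. By compactness, each such sphere contains a limit point. Since distance from a point is 1-Lipschitz, the set of limit points has $\mathcal H^1$ measure at least $r_0$. This is impossible under (a).

Let $m=0$. On the path, $\frac t{1-t}f_C(x)=a-x$, so every limit point $(x,1)$ satisfies $(x,a-x)\in\Gamma(f_C)$. Eilenberg's inequality [7, 2.10.25], for the map $(x,y)\mapsto x+y$, states that

$$\int^*_{\mathbb R^n}\mathcal H^1\big(\Gamma(f_C)\cap\{x+y=a\}\big)\,da\le c_n\mathcal H^{n+1}(\Gamma(f_C)).$$

Under (b), the limit points therefore form an $\mathcal H^1$-null set for almost all $a$, and the path converges.

Finally, let $g$ be continuous and subanalytic, in the standard sense of [6]. For $R>0$, the set

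$$V=\{(x,g(x)/r,r):\|x\|<R,\ 0<r<1\}$$

is globally subanalytic of dimension $n+1$. The frontier $\overline V\setminus V$ of such a set is a finite union of $C^1$ manifolds of smaller dimension [6, Section 4]. It contains every $(x,y,0)$ with $(x,y)\in\Gamma(g)$ and $\|x\|<R$. Hence $\mathcal H^{n+1}(\Gamma(g))=0$.

If $f$ is subanalytic, so is $f_C$, because $\pi_P$ is piecewise affine. If $f_C=M\cdot(g\circ\chi)$ locally, then $\Gamma(f_C)$ lies locally in the image of $\Gamma(g)$ under the locally Lipschitz map

$$(x,y)\mapsto\big(\chi^{-1}(x),\,M(\chi^{-1}(x))y\big).$$

It is therefore $\mathcal H^{n+1}$-null. This completes the proof of Theorem 1. $\square$

## 4 Discretization

In [8], the corrector tolerance is expected to depend on the distance from the path to degenerate points, and the implemented corrector is described as a heuristic. That corrector picks any cell containing the current point and takes a Moore–Penrose Newton step for the corresponding smooth piece. Theorem 1 justifies it for fine discretizations, with no reference to that distance.

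Let $n=0$ and let $C(s)=[l,u]$ be a fixed box. Let $\Pi_N$ be the averaging operators of a sequence of finite partitions of $\Omega$, with $\Pi_N\to I$ strongly. Give $X_N=\Pi_NX$ the $L^2$ norm. The function $\Pi_Nf$ and the box $C\cap X_N$ define a finite-dimensional MCP. Its homotopy from $\Pi_Na$ is

$$H_N(x,t)=x-(1-t)\Pi_Na-t\Pi_NG(A\pi_C(x)).$$

This formula makes sense on $X\times\mathbb R$, and all its zeroes lie in $X_N\times\mathbb R$.

**Theorem 2** *In this setting, let $a$ satisfy the conclusions of Theorem 1 and fix $0<L'<L$. There are $r_0,\kappa>0$, independent of $N$, such that the following hold for all large $N$.*

1. *At each point of $X_N\times\mathbb R$ within $r_0$ of $p([0,L'])$, the Jacobian of every active smooth piece of $H_N$ has a right inverse of norm at most $1/\kappa$. The corrector started at such a point at least halves $\|H_N\|$ at every step and converges to a zero.*

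2. *The path of $H_N$ from $(\Pi_Na,0)$ has an initial arc with a parametrization $p_N$ on $[0,L']$ such that $p_N-p\to0$ uniformly and in Lipschitz constant. In particular, its length tends to $L'$.*

3. *If the hypothesis of Theorem 1, part 4, holds, the path of $H_N$ reaches $t=1$ and its total length tends to $L$.*

**Proof** Compactness of the embedding gives $\|I-\Pi_N\|_{E\to X}\to0$. Also, $G\circ A\circ\pi_C$ is bounded and Lipschitz from bounded sets into $E$. Hence

$$H_N-H\to0\ \text{ on bounded sets, uniformly and in Lipschitz constant.}\tag{4.1}$$

Let $J(\theta)$ be the strict derivative of $H$ at $p(\theta)$. Strict differentiability makes $J$ continuous. Together with compactness of the arc and (4.1), it also gives, for each $\eta>0$, a radius $r(\eta)$ such that for large $N$ and all $\theta\le L'$,

$$H_N-J(\theta)\ \text{ is }\eta\text{-Lipschitz within distance }r(\eta)\text{ of }p(\theta).\tag{4.2}$$

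The operator $J(\theta)$ is onto and has index one, so $p'(\theta)$ spans its kernel. Since $J(0)(h,0)=h$, we have $t'(0)>0$. Choose a $C^1$ field $\nu(\theta)$ with $\langle\nu,p'\rangle>0$ and $\nu(0)=(0,1)$. The operators

$$B(\theta)h=(J(\theta)h,\langle\nu(\theta),h\rangle)$$

are invertible on $X\times\mathbb R$. Choose $\kappa$ with $\|B(\theta)^{-1}\|\le1/(2\kappa)$ on $[0,L']$.

For part 1, take $\eta=\kappa/4$. By (4.2), the Jacobian $J'$ of an active piece at a point $q$ near $p(\theta)$ is within $\eta$ of $J(\theta)$ on $X_N\times\mathbb R$. So $h\mapsto(J'h,\langle\nu(\theta),h\rangle)$ is bounded below by $\kappa$ on that finite-dimensional space, and $\|J'^\dagger\|\le1/\kappa$. As long as the iterates remain in the ball of (4.2), the step $q^+=q-J'^\dagger H_N(q)$ satisfies

$$\|H_N(q^+)\|\le2\eta\|q^+-q\|\le\tfrac12\|H_N(q)\|.$$

The total displacement is at most $2/\kappa$ times the initial residual. For small $r_0$ and large $N$, the iterates therefore stay in the ball and converge.

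For part 2, consider the equations

$$H_N(p(\theta)+h)=0,\qquad\langle\nu(\theta),h\rangle=0.$$

By (4.2) and the contraction principle, they have a unique solution $h_N(\theta)$ in a fixed small ball. It is continuous in $\theta$, and $\|h_N(\theta)\|\le\|H_N(p(\theta))\|/\kappa\to0$ uniformly. Put $p_N=p+h_N$. Uniqueness gives $p_N(0)=(\Pi_Na,0)$.

Let $\Delta$ denote increments from $\theta$ to a nearby $\theta'$. For any $\eta\le\kappa$ and large $N$,

$$\|J(\theta)(\Delta p+\Delta h_N)\|\le\eta(|\Delta\theta|+\|\Delta h_N\|),\qquad\langle\nu(\theta),\Delta h_N\rangle=-\langle\Delta\nu,h_N(\theta')\rangle.$$

Since $J(\theta)\Delta p=o(|\Delta\theta|)$, these relations give

$$\kappa\operatorname{Lip}(h_N)\le\eta+\|\nu'\|_\infty\|h_N\|_\infty.$$

So $\operatorname{Lip}(h_N)\to0$. As $p$ is bi-Lipschitz on $[0,L']$, the arc $p_N$ is simple for large $N$. The hyperplanes $p(\theta)+\nu(\theta)^\perp$ cover a neighborhood of each interior point of this arc, so by uniqueness there are no other zeroes nearby.

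For part 3, (4.1) shows that (3.3) holds for $H_N$ with constants independent of large $N$. Take $L'$ so close to $L$ that $t(L')>t_0$ and the ball of radius $2c_2(1-t(L'))$ about $x(L')$ lies inside $U$. Near $L'$ we have $t'\ge1/(1+c_2)$, so $t$ also increases along $p_N$ there.

The map $H_N(\cdot,t)$ is injective on $U\cap X_N$. An interior zero thus has degree $\pm1$ and persists under small changes of $t$. By (3.3), the path continues from $p_N(L')$ to $t=1$ as a $c_2$-Lipschitz graph inside $U$. The added length is at most $(1+c_2)(1-t(L'))+o(1)$. Let $N\to\infty$ and then $L'\to L$. $\square$

## 5 Examples

### 5.1 The starting point

Let $C=X=\mathbb R$ and $f(z)=z-z^3$. The sign condition in part 3 of Theorem 1 holds with $z^0=0$ and $\rho=1/2$. For $a>1$, however, the path is

$$\frac t{1-t}=\frac{x-a}{x^3-x},\qquad x\ge a.$$

It turns back in $t$ and is unbounded.

Next let $n=0$, $m=1$, $C(s)=[0,\infty)$ and $f(z)=z-1-\frac12\int z\,d\mu$. For a constant $a<0$, the path is $x=(1-t)a+t$ until this vanishes, and $x=((1-t)a+t)/(1-t/2)$ afterwards. It has a corner, so the smoothness in part 1 depends on the choice of $a$. The same calculation with one variable shows that, in finite dimensions, corners occur for open sets of starting points.

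### 5.2 The measure condition

Let $C=X=\mathbb R^2$, $\omega(r)=\operatorname{sgn}(r)e^{-1/r^2}$ and

$$f(x)=\omega(x_2)(\sin(1/x_2),1),$$

extended by zero on $x_2=0$. This function is $C^\infty$, and $\Gamma(f)$ lies in a three-dimensional subspace. For $a_2\ne0$, the coordinate $x_2$ runs from $a_2$ to $0$ along the path, while

$$x_1=a_1-(a_2-x_2)\sin(1/x_2).$$

The path is bounded and does not converge. Thus zero $\mathcal H^{n+1}$ measure in criterion (b) cannot be relaxed to locally finite measure.

### 5.3 An affine problem in function space

Let $n=2$, $m=1$, $\Omega=(0,1)$, $P=\mathbb R^2$ and $C(s)=[0,\infty)$. The function $\alpha(s)=\frac12(s^2\sin\log s)''$ is bounded. Define

$$f(z_1,z_2,\tilde z)=\Big(\int\alpha\tilde z,\ \int\tilde z,\ \tilde z(s)+s-z_2\Big).$$

This affine function satisfies Assumption A with $E$ and $F$ finite-dimensional. With $\epsilon=1-t$, the homotopy equations are

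$$\tilde x=\epsilon\tilde a+t(x_2-s),\qquad\epsilon(a_2-x_2)=t\int\tilde x_+,\qquad\epsilon(a_1-x_1)=t\int\alpha\tilde x_+.$$

By monotonicity in $x_2$, they have a unique solution for each $t\in[0,1)$, depending continuously on $t$.

Let $a\in X_\infty$ have $a_2>0$, and let $t\to1$. The first two equations force $x_2\ge-O(\epsilon)$, since otherwise $\tilde x_+=0$ while $a_2-x_2>0$. They then give $x_2\to0$ and $x_2^2\sim2a_2\epsilon$. Moreover,

$$\int\alpha\tilde x_+=\tfrac t2x_2^2\sin\log x_2+O(\epsilon x_2).$$

Hence $x_1=a_1-a_2\sin\log x_2+o(1)$. The path is bounded and fails to converge for an open half-space of starting points. The subanalytic criterion of [8] therefore does not extend to $m>0$, even for affine $f$.

Two questions remain. We do not know whether Assumption A can be weakened to compactness of $I-f$, or whether a comparable theorem holds for obstacle problems in Sobolev spaces [10], where the projection does not act pointwise.

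## Appendix

We use the notation of Section 2.1. The first lemma is the form of regularization by noise needed in Section 3.

**Lemma 3** *Let $g:\Omega\times\mathbb R^m\to\mathbb R^m$ be measurable in $s$ and 1-Lipschitz in $y$, with $g(\cdot,0)\in L^2$. Let $\tilde a_0\in L^\infty$ and $\tilde b=\tilde a_0+\xi$. With probability one,*

$$T(v,\epsilon)=\tilde A\,g(\cdot,\epsilon\tilde b+\tilde v)$$

*is a $C^\infty$ map on $E\times(0,\infty)$.*

**Proof** Subtracting $g(s,0)$, we may assume it vanishes. Call a sequence *rapidly decreasing* if it is $O(2^{-qj})$ for every $q$. Constants below do not depend on $j$.

Choose a real Schwartz function $\varphi$ whose Fourier transform equals one near zero. It has integral one, and all its higher moments vanish. Put $\varphi_j(y)=2^{jm}\varphi(2^jy)$, and let $g_j=g*\varphi_j$ and $R_j=g-g_j$, with convolution in $y$. The $R_j$ are uniformly bounded and uniformly Lipschitz in $y$.

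Define $T_j$ like $T$, with $g_j$ in place of $g$. The map $(v,\epsilon)\mapsto\epsilon\tilde b+\tilde v$ is bounded and linear into $L^\infty$. Hence $T_j$ is $C^\infty$, and

$$\|\nabla^rT_j\|\le c_r2^{rj}\qquad(r\ge1).\tag{A.1}$$

We first show that $\sup_{U_j}\|T-T_j\|$ is almost surely rapidly decreasing. By duality, it is the supremum over $\mathcal K_j$ of $|Y_j|$, where

$$Y_j(\psi,\tilde v,\epsilon)=\int\langle\psi(s),R_j(s,\epsilon\tilde b(s)+\tilde v(s))\rangle\,d\mu.$$

Fix a point of $\mathcal K_j$, and condition on all the variables in (2.2) except the $\gamma_{j,Q}$ of level $j$. Put $h=\epsilon2^{-j/2}$ and $g^h(s,y)=\mathbb E\,g(s,y+h\gamma_{j,Q})$. Smoothness of the density gives $|\nabla_y^qg^h|\le c_qh^{1-q}$ for $q\ge1$. By Taylor's formula and the vanishing moments,

$$|\mathbb E\,R_j(s,y+h\gamma_{j,Q})|=|(g^h-g^h*\varphi_j)(s,y)|\le c_qh^{1-q}2^{-qj}\le c_qj^q2^{-qj/2}.$$

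This holds for all $s$ and $y$. So the conditional mean of $Y_j$ is rapidly decreasing, uniformly on $\mathcal K_j$.

The contributions to $Y_j$ of the sets $Q\in\mathcal P_j$ are conditionally independent. By the Cauchy–Schwarz inequality and (2.1), the conditional variance is at most

$$c\sum_Q\Big(\int_Q|\psi|\Big)^2\le c\max_Q\mu(Q)\,\|\psi\|^2\le c'2^{-j}\delta_j^2/|\mathcal K_j'|.$$

By Chebyshev's inequality, the probability that $Y_j$ differs from its conditional mean by more than $\delta_j$ somewhere on $\mathcal K_j'$ is at most $c'2^{-j}$. By the Borel–Cantelli lemma, almost surely this happens for only finitely many $j$. The functions $Y_j$ are Lipschitz on $\mathcal K_j$ with a common constant, so passing from the net to $\mathcal K_j$ costs $O(\delta_j)$. This proves the claim.

Now put $\Delta_j=T_{j+1}-T_j$. We show by induction on $r$ that $\sup_{U_i}\|\nabla^r\Delta_j\|$ is rapidly decreasing in $j$, for each $i$. The case $r=0$ follows from the claim. For small $\eta>0$, Taylor's formula gives

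$$\sup_{U_i}\|\nabla^{r+1}\Delta_j\|\le\frac2\eta\sup_{U_{i+1}}\|\nabla^r\Delta_j\|+\eta\sup_{U_{i+1}}\|\nabla^{r+2}\Delta_j\|.$$

Take $\eta=2^{-(q+r+2)j}$. By the induction hypothesis and (A.1), both terms are $O(2^{-qj})$. Thus the series $T=T_1+\sum_j\Delta_j$ converges locally uniformly with all its derivatives. $\square$

The second lemma is a measure-theoretic form of the Sard–Smale theorem. The argument is Smale's [18]; see [14] for results of this kind in terms of prevalence.

**Lemma 4** *Let $W$ be open in a closed affine subspace of $E\times\mathbb R$, and let $\Psi:W\to E$ be a $C^2$ Fredholm map of index at most one. Then the vector $e$ in (2.2) is almost surely a regular value of $\Psi$.*

**Proof** At any point of $W$, the range of $\nabla\Psi$ is closed and has finite codimension. So for some $d$, the space $V=\operatorname{span}(e_1,\dots,e_d)$ satisfies $\operatorname{range}\nabla\Psi+V=E$ at that point, and hence on a neighborhood $U$ of it. Countably many such neighborhoods cover $W$, so it suffices to treat one.

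For any $e'\in E$, the set $U\cap\Psi^{-1}(e'+V)$ is a $C^2$ manifold of dimension at most $d+1$. A critical point of $\Psi$ on this manifold is also critical for the restricted map into $e'+V$. By Sard's theorem, the critical values of $\Psi|_U$ meet $e'+V$ in a set of $d$-dimensional measure zero.

These critical values form an analytic, hence universally measurable, set. Conditional on $(\tau_i)_{i>d}$, the vector $e$ has a density on a translate of $V$. The result follows from Fubini's theorem. $\square$
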